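\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Tight Iteration Complexity of ADMM and Linearized ADMM\\ for Weakly Convex Minimization in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sum of a smooth convex term and a weakly convex term in a fixed dimension $n$, with the initial sublevel set contained in a fixed cube. Mei, Ke, Lou, and Ahn proved that ADMM and linearized ADMM with a sufficiently large penalty converge subsequentially on this problem, without the Kurdyka--\L ojasiewicz property. We determine, up to factors independent of $\eps$, the worst-case number of iterations these methods need to reach an $\eps$-stationary point. It is $\eps^{-1}$ for $n=1$, $\eps^{-2}/\log^2(1/\eps)$ for $n=2$, and $\eps^{-2}$ for $n\ge3$. If the objective has Lipschitz derivatives of order $k-1\ge1$ on each box of a finite grid, the number is $\eps^{-2}$ for $k<n$, $\eps^{-2}/\log^n(1/\eps)$ for $k=n$, and $\eps^{-1-(n-1)/(k-1)}$ for $k>n$. The upper and lower bounds both hold for every method that satisfies sufficient-decrease and relative-error conditions with a fixed constant. The logarithm comes from a sharp quantitative Morse--Sard theorem at the critical smoothness, which we prove. We also analyze the ADMM variant that linearizes the weakly convex term, when that term has a locally Lipschitz gradient and the penalty is sufficiently large.
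\end{abstract}

\section{Introduction}

Nonconvex models are common in statistics, machine learning, and signal processing, and they are usually solved by methods that decrease a merit function at every step. The analysis of these methods offers two kinds of guarantee. Sufficient decrease alone makes the stationarity residuals square summable, so an $\eps$-stationary point appears within $O(\eps^{-2})$ iterations. If the objective also has the Kurdyka--\L ojasiewicz (KL) property, then bounded iterates converge and their residuals are summable \citep{ABS,LiPong}. The second guarantee is much stronger, but it can fail for infinitely differentiable functions \citep{AMA}, and its constants depend on the individual objective.

Mei, Ke, Lou, and Ahn \citep{MKLA} recently studied the alternating direction method of multipliers (ADMM) and a linearized ADMM (LADMM) without the KL property. Their objective is a smooth convex loss plus a weakly convex term, such as the smoothly clipped absolute deviation (SCAD), the minimax concave penalty (MCP), or a logarithmic (LOG) penalty. For coercive objectives they proved subsequential convergence to directional stationary points. They gave no rate. They also left open the convergence of a third scheme, used in their experiments on two planar polynomials, which linearizes the weakly convex term.

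In this paper, we determine how fast these methods are when the KL property is not assumed. Fix the dimension $n$ and a cube containing the initial sublevel set. We show that the worst-case iteration count has the order of
\begin{equation}\label{eq:B}
B_{n,k}(\eps)\triangleq
\begin{cases}
\eps^{-2}, & k<n,\\
\eps^{-2}\big/\log^{n}(1/\eps), & k=n,\\
\eps^{-1-\frac{n-1}{k-1}}, & k>n,
\end{cases}
\qquad 0<\eps\le\tfrac12 .
\end{equation}
Here $k=2$ for a general, possibly nonsmooth, weakly convex objective. An integer $k>2$ applies when the objective has Lipschitz derivatives of order $k-1$ on each box of a finite grid, which allows the kinks of the penalties above. Thus the usual $\eps^{-2}$ bound is not tight in the plane, and it is tight from dimension three on. In any fixed dimension, additional smoothness moves the exponent toward $1$, with no change to the algorithm.

Earlier work supports the order $\eps^{-2}$ in other settings. Cartis, Gould, and Toint \citep{CGT} showed that it is essentially tight for steepest descent, using iterates that escape to infinity. Carmon et al.\ \citep{CDHS} proved it for all algorithms in a dimension that grows with $1/\eps$. Recent preprints prove it in each fixed dimension $n\ge7$, and up to logarithms for $n=6$, on the whole space with a bounded initial gap \citep{GD7,GD6}. On a single instance, square summability gives $o(\eps^{-2})$ \citep{GST}, but this bound is not uniform over instances. On a cube, trapping algorithms search entire hyperplanes and need only $O(\eps^{-(n-1)/2})$ queries for $n\ge2$ \citep{BM,HZ}; see \citep{ZSS} for higher smoothness. Our results concern descent methods and do not restrict such algorithms.

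Our analysis connects iteration counts with the Morse--Sard theorem. Whitney \citep{Whitney} constructed a differentiable function that is nonconstant along an arc of critical points. Bates \citep{Bates} proved that the critical values have measure zero when the derivatives of order $n-1$ are Lipschitz; see \citep{BKK} for a Sobolev version. Yomdin \citep{Yomdin,YC} bounded the size of the set of nearly critical values. His estimate is the geometric input for $k>n$, but it gives no decay at $k=n$. We prove the sharp estimate in that case. Our hard instances are quantitative versions of Whitney's arc. To our knowledge, neither the estimate at $k=n$ nor the complexity formula \eqref{eq:B} has appeared before.

The contributions are the following.
\begin{enumerate}
\item We prove that if $n\ge2$ and $u$ has Lipschitz derivatives of order $n-1$ on a cube in $\R^n$, then its values on $\{\|\nabla u\|\le\eps\}$ have measure $O(\log^{-n}(1/\eps))$. This order is sharp (Theorem~\ref{thm:sard} and Remark~\ref{rem:sharp}).
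\item We show that a descent sequence (Definition~\ref{def:descent}) with a bounded initial sublevel set has $O(B_{n,k}(\eps))$ iterates with residual above $\eps$ during its entire run (Theorem~\ref{thm:upper}). This covers ADMM and LADMM under the penalty conditions of \citep{MKLA}, with the initialization of Section~\ref{sec:form}.
\item We construct objectives on which every descent sequence with a given constant needs a number of steps of order $B_{n,k}(\eps)$ (Theorem~\ref{thm:lower}). For ADMM and LADMM, the regularizer can be SCAD, MCP, or LOG, paired with a suitable convex loss (Corollary~\ref{cor:lower}).
\item We show that the scheme linearizing the weakly convex term produces a descent sequence when that term has a locally Lipschitz gradient and the penalty is large enough for the starting point (Theorem~\ref{thm:third}). For polynomial objectives, its whole sequence then converges.
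\end{enumerate}

Section~\ref{sec:form} states the problem and the algorithms. Section~\ref{sec:theory} contains the analysis. Section~\ref{sec:cases} applies it to the test problems of \citep{MKLA}, and Section~\ref{sec:conclusion} concludes.

\section{Formulation and algorithms}\label{sec:form}

The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \zeta(x)\triangleq f(x)+g(x),
\end{equation}
with a convex differentiable $f$ and a weakly convex $g$. Vector norms are Euclidean.

\begin{definition}[weak convexity]
A function $g:\R^n\to\R$ is $\sigma$-weakly convex, where $\sigma>0$, if $g+\frac\sigma2\|\cdot\|^2$ is convex.
\end{definition}

\subsection{ADMM}

For a penalty $\rho>0$, let
\[
\mathcal L(x,z;v)=f(z)+g(x)+\rho\langle v,x-z\rangle+\frac\rho2\|x-z\|^2 .
\]
ADMM starts from $z^0=x^0$ and $v^0=\nabla f(x^0)/\rho$ and performs the exact updates
\begin{equation}\label{eq:admm}
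\left\{\begin{array}{l}
x^{t+1}=\argmin_x\mathcal L(x,z^t;v^t),\\
z^{t+1}=\argmin_z\mathcal L(x^{t+1},z;v^t),\\
v^{t+1}=v^t+x^{t+1}-z^{t+1}.
\end{array}\right.
\end{equation}

\subsection{Linearized ADMM}

Two linearizations appear in \citep{MKLA}. The first, LADMM, uses the same initialization and replaces the $z$-update by
\begin{equation}\label{eq:ladmm}
z^{t+1}=x^{t+1}+v^t-\nabla f(z^t)/\rho .
\end{equation}
The second, which we call $g$-LADMM, requires a differentiable $g$. It keeps the $z$- and $v$-updates of \eqref{eq:admm} and replaces the $x$-update by
\begin{equation}\label{eq:gladmm}
x^{t+1}=z^t-v^t-\nabla g(x^t)/\rho .
\end{equation}
We start it from $z^0=x^0$ and $v^0=-\nabla g(x^0)/\rho$. For all three methods, we set $x^{-1}=z^{-1}=x^0$ and write
\[
d^t=z^t-z^{t-1},\qquad e^t=x^t-z^t .
\]

\section{Theoretical analysis}\label{sec:theory}

Section~\ref{sec:descent} defines descent sequences, and Section~\ref{sec:methods} shows that the three methods produce them. Section~\ref{sec:sard} counts nearly critical values. Sections~\ref{sec:upper} and~\ref{sec:lower} derive the upper and lower complexity bounds. The letter $C$ denotes a constant that may change from line to line and never depends on $\eps$ or $t$.

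\subsection{Characterizing stationarity and descent}\label{sec:descent}

We use two assumptions throughout.
\begin{enumerate}
\item[(A1)] The function $f$ is convex and differentiable, and $g$ is $\sigma$-weakly convex.
\item[(A2)] The set $\{\zeta\le\zeta(x^0)\}$ lies in $\Omega=[-R,R]^n$, and $\zeta(x^0)-\min\zeta\le\Delta$.
\end{enumerate}
A coercive objective satisfies (A2) for some $R$ and $\Delta$. Under (A1), the subdifferential $\partial\zeta(x)=\nabla f(x)+\partial g(x)$ consists of the vectors $\xi$ such that
\begin{equation}\label{eq:subgrad}
\zeta(y)\ge\zeta(x)+\langle\xi,y-x\rangle-\frac\sigma2\|y-x\|^2\qquad\text{for all }y.
\end{equation}

\begin{definition}[residual]
Let $\res(x)=\operatorname{dist}(0,\partial\zeta(x))$. A point is $\eps$-stationary if $\res(x)\le\eps$.
\end{definition}

The directional derivative $\zeta'(x;\cdot)$ is the support function of $\partial\zeta(x)$. Hence $\res(x)=0$ exactly when $x$ is directional stationary (d-stationary).

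\begin{definition}[descent sequence]\label{def:descent}
Let $K\ge1$. A sequence $(p^t)_{t\ge0}$ with $p^0=x^0$ is a $K$-descent sequence for $\zeta$ if there are numbers $\zeta(p^0)=\Phi_0\ge\Phi_1\ge\cdots$ such that, with $\delta_t=\sqrt{\Phi_{t-1}-\Phi_t}$,
\begin{equation}\label{eq:descent}
\|p^t-p^{t-1}\|\le K\delta_t,\qquad \res(p^t)\le K\delta_t,\qquad 0\le\Phi_t-\zeta(p^t)\le K\delta_t^2\qquad(t\ge1).
\end{equation}
\end{definition}

The sufficient-decrease and relative-error conditions of Attouch, Bolte, and Svaiter \citep{ABS} imply \eqref{eq:descent} with $\Phi_t=\zeta(p^t)$. The definition therefore includes gradient descent and the proximal gradient method with their usual constant step sizes. It also allows a merit function different from $\zeta$, which ADMM requires.

\begin{proposition}\label{prop:basic}
Under \textup{(A1)--(A2)}, a $K$-descent sequence lies in $\Omega$, satisfies $\sum_t\delta_t^2\le\Delta$, and has only d-stationary cluster points. If $\zeta$ is a polynomial, the whole sequence converges.
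\end{proposition}
\begin{proof}
The first two claims follow from $\min\zeta\le\zeta(p^t)\le\Phi_t\le\zeta(x^0)$. Thus $\res(p^t)\to0$, and passing to the limit in \eqref{eq:subgrad} gives the third.

The last claim follows from the standard \L ojasiewicz argument \citep{AMA,ABS}. Let $\zeta_\infty=\lim\Phi_t=\lim\zeta(p^t)$ and $G_t=\Phi_t-\zeta_\infty$. If some $G_t$ vanishes, the sequence is eventually constant. Otherwise, the \L ojasiewicz inequality on $\Omega$ gives $\vartheta\in[\frac12,1)$ with $|\zeta(p^t)-\zeta_\infty|^\vartheta\le C\res(p^t)$ for large $t$. By \eqref{eq:descent}, $G_t^\vartheta\le C\delta_t$. Concavity of $s\mapsto s^{1-\vartheta}$ then yields $\delta_{t+1}^2\le C\delta_t(G_t^{1-\vartheta}-G_{t+1}^{1-\vartheta})$, and so
\[
2\delta_{t+1}\le\delta_t+C\big(G_t^{1-\vartheta}-G_{t+1}^{1-\vartheta}\big).
\]
Summation gives $\sum_t\delta_t<\infty$, so the sequence has finite length.
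\end{proof}

\subsection{Descent properties of ADMM and linearized ADMM}\label{sec:methods}

\begin{lemma}\label{lem:admm}
Assume \textup{(A1)}, and let $\nabla f$ be $L$-Lipschitz with $L>0$. Suppose that $\rho>\max\{\sigma,\sqrt2L\}$ for ADMM, or that $\rho>\max\{\sigma,2L\}$ for LADMM. Then $(x^t)$ is a $K$-descent sequence, where $K$ depends only on $\rho,\sigma,L$.
\end{lemma}
\begin{proof}
Write $\mathcal L_t=\mathcal L(x^t,z^t;v^t)$. For all $t\ge0$, we have $\rho v^t=\nabla f(z^t)$ in ADMM and $\rho v^t=\nabla f(z^{t-1})$ in LADMM. For ADMM, take $\Phi_t=\mathcal L_t$. By \citep[Lemma~1]{MKLA},
\[
\Phi_{t-1}-\Phi_t\ge\frac{\rho-\sigma}2\|x^t-x^{t-1}\|^2+\Big(\frac\rho2-\frac{L^2}\rho\Big)\|d^t\|^2 .
\]
For LADMM, \citep[Lemma~2]{MKLA} states that
\[
\mathcal L_{t-1}-\mathcal L_t\ge\frac{\rho-\sigma}2\|x^t-x^{t-1}\|^2+\frac{\rho-L}2\|d^t\|^2-\frac{L^2}\rho\|d^{t-1}\|^2 .
\]
Taking $\Phi_t=\mathcal L_t+\frac L2\|d^t\|^2$ changes the last two coefficients to $\frac\rho2-L$ and $\frac L2-\frac{L^2}\rho$, which are positive.

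Since $e^t=v^t-v^{t-1}$, the norm $\|e^t\|$ is at most $L\|d^t\|/\rho$ in ADMM and $L\|d^{t-1}\|/\rho$ in LADMM. In both methods, therefore,
\[
\|x^t-x^{t-1}\|+\|d^t\|+\|e^t\|\le C\delta_t .
\]
The $x$-update gives $-\rho(v^t+d^t)\in\partial g(x^t)$, so $\res(x^t)\le L\|e^t\|+(L+\rho)\|d^t\|\le C\delta_t$. Finally,
\[
\mathcal L_t-\zeta(x^t)=\big[f(z^t)+\langle\nabla f(z^t),e^t\rangle-f(x^t)\big]+\langle\rho v^t-\nabla f(z^t),e^t\rangle+\frac\rho2\|e^t\|^2 .
\]
The bracket lies in $[-\frac L2\|e^t\|^2,0]$. The middle term vanishes in ADMM, and in LADMM its absolute value is at most $\frac L2(\|d^t\|^2+\|e^t\|^2)$. Hence $0\le\Phi_t-\zeta(x^t)\le C\delta_t^2$.
\end{proof}

The LADMM condition $\rho>\max\{\sigma,1+L,L(1+2L)\}$ of \citep{MKLA} implies the one in Lemma~\ref{lem:admm}. We next treat $g$-LADMM, for which no Lipschitz condition on $\nabla f$ is needed.

\begin{theorem}\label{thm:third}
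Assume \textup{(A1)--(A2)}. Let $g$ be differentiable, and let $\nabla g$ be $M$-Lipschitz on $\Omega_1=\{x:\operatorname{dist}(x,\Omega)\le1\}$, where $M>0$ and $M\ge\Delta$. If $\rho\ge\max\{9M,\|\nabla\zeta(x^0)\|\}$, then the sequence $(z^t)$ of $g$-LADMM is a $K$-descent sequence, with $K$ depending only on $\rho$ and $M$. Moreover, $x^t-z^t\to0$.
\end{theorem}
\begin{proof}
Let $q^t=(\nabla g(x^t)-\nabla g(x^{t-1}))/\rho$. The updates give $v^t=-d^t-\nabla g(x^{t-1})/\rho$ for $t\ge0$ and $\rho v^t=\nabla f(z^t)$ for $t\ge1$. Consequently,
\begin{equation}\label{eq:rec}
x^{t+1}=z^t+d^t-q^t,\qquad e^{t+1}=d^t-d^{t+1}-q^t,\qquad x^{t+1}-x^t=d^t-q^t-e^t .
\end{equation}
Define
\[
\Phi_t=\zeta(z^t)+M\big(\|e^t\|^2+4\|d^t\|^2+4\|q^t\|^2\big),
\]
so that $\Phi_0=\zeta(x^0)$. Suppose inductively that $\Phi_t\le\Phi_0$. Then $z^t\in\Omega$, $\|e^t\|\le1$, and $\|d^t\|,\|q^t\|\le\frac12$.

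The proximal map of $f/\rho$ is nonexpansive. It sends $z^t-\nabla g(x^t)/\rho$ to $z^{t+1}$ and $z^t+\nabla f(z^t)/\rho$ to $z^t$. Thus
\[
\|d^{t+1}\|\le\|\nabla f(z^t)+\nabla g(x^t)\|/\rho\le1,
\]
because the middle expression equals $\|\nabla\zeta(x^0)\|/\rho$ for $t=0$ and $\|q^t-d^t\|$ for $t\ge1$. It follows that $x^t,x^{t+1},z^t,z^{t+1}$ all lie in the convex set $\Omega_1$.

By convexity, $f(z^{t+1})-f(z^t)\le-\rho\|d^{t+1}\|^2-\langle\nabla g(x^t),d^{t+1}\rangle$. Adding the quadratic upper bound for $g$ on $\Omega_1$ and using Young's inequality, we get
\[
\zeta(z^{t+1})-\zeta(z^t)\le-(\rho-M)\|d^{t+1}\|^2+\frac M2\|e^t\|^2 .
\]
From \eqref{eq:rec} and $M/\rho\le\frac19$,
\[
\|e^{t+1}\|^2\le3\big(\|d^{t+1}\|^2+\|d^t\|^2+\|q^t\|^2\big),\qquad
\|q^{t+1}\|^2\le\tfrac1{27}\big(\|e^t\|^2+\|d^t\|^2+\|q^t\|^2\big).
\]
These three inequalities and $\rho-8M\ge M$ imply
\begin{equation}\label{eq:dec3}
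\Phi_t-\Phi_{t+1}\ge\frac M4\big(\|d^{t+1}\|^2+\|e^t\|^2+\|d^t\|^2+\|q^t\|^2\big),
\end{equation}
which closes the induction. It also shows that $\|d^{t+1}\|$, $\|e^{t+1}\|$, and $\|q^{t+1}\|$ are at most $C\delta_{t+1}$, and that $\res(z^{t+1})\le(\rho+M)\|d^{t+1}\|+M\|e^t\|\le C\delta_{t+1}$. This proves \eqref{eq:descent} and $e^t\to0$.
\end{proof}

\subsection{Counting nearly critical values}\label{sec:sard}

A long run of steps with residual of order $\eps$ visits many nearly critical points, whose values are about $\eps^2$ apart. This leads to the following notion.

\begin{definition}[$\eps$-critical family]
A finite set $X$ is an $\eps$-critical family for a differentiable function $u$ if $\|\nabla u\|\le\eps$ on $X$ and $|u(x)-u(x')|\ge\eps^2$ for distinct $x,x'\in X$.
\end{definition}

We use two published facts about a polynomial $P$ on $\R^n$. Their constants depend only on $n$ and the degree, and $|\cdot|$ denotes Lebesgue measure.
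\begin{enumerate}
\item[(P1)] (Yomdin \citep{Yomdin}; see \citep[Chapter~1]{YC}.) If $Q$ is a cube of side $s$ and $\gamma>0$, then $P(\{x\in Q:\|\nabla P(x)\|\le\gamma\})$ is covered by $C$ intervals of length $\gamma s$.
\item[(P2)] (Brudnyi and Ganzburg \citep{BG}.) If $D$ is a convex body and $S\subset D$ is measurable with $|S|\ge|D|/8$, then $\sup_D|P|\le C\sup_S|P|$.
\end{enumerate}

In the next two lemmas, $u$ is defined on $[0,1]^n$, its partial derivatives of order $k-1\ge1$ are $1$-Lipschitz, and $X$ is an $\eps$-critical family. Constants depend only on $n$ and $k$. Boundary points are assigned consistently, so that the dyadic cubes of each generation partition $[0,1]^n$. We put
\[
\mu(Q)=\eps^2\,\#(X\cap Q)
\]
and call $\mu(Q)/|Q|$ the \emph{density} of $Q$. The first lemma is Yomdin's Taylor approximation argument.

\begin{lemma}\label{lem:local}
If $Q\subset[0,1]^n$ is a cube of side $s$ and $\eps\le s^{k-1}$, then $\mu(Q)\le Cs^k$.
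\end{lemma}
\begin{proof}
Let $P$ be the Taylor polynomial of $u$ of degree $k-1$ at the center of $Q$. Then $|u-P|\le Cs^k$ on $Q$, and $\|\nabla P\|\le Cs^{k-1}$ on $X\cap Q$. By (P1), $u(X\cap Q)$ is covered by $C$ intervals of length $Cs^k$. The separation of the values gives $\mu(Q)\le C(s^k+\eps^2)$, and $\eps^2\le s^{2k-2}\le s^k$.
\end{proof}

When $k=n$, Lemma~\ref{lem:local} says only that densities are bounded. The next lemma is the main step: the density must double after a controlled number of generations. If it did not, nearly critical points with different values would be spread through the cube at every intermediate scale. Separating them requires a region in which the gradient has a size tied to that scale, and the cube has room for only a limited number of such regions.

\begin{lemma}[density doubling]\label{lem:double}
Let $k=n\ge2$. There is $C_0=C_0(n)$ with the following property. Let $Q$ be a dyadic cube of side $s$ and density $\nu>0$, and let $J=\lceil C_0(1+\nu^{-1/n})\rceil$. If $\eps\le(2^{-J}s)^n$, then some dyadic subcube of $Q$ of side $2^{-J}s$ has density greater than $2\nu$.
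\end{lemma}
\begin{proof}
Suppose that no such subcube exists, and put $h=2^{-J}$. Rescale $Q$ to the unit cube and multiply both $u$ and $\mu$ by $s^{-n}$, keeping the same names. Densities and the Lipschitz bound on the derivatives of order $n-1$ are unchanged. On $X$, the gradient is now at most $\eps s^{1-n}\le h$. The atoms of $\mu$ have mass $\eps^2s^{-n}\le h$, and their values are at least that far apart. Hence
\begin{equation}\label{eq:spread}
\mu(\{u\in I\})\le|I|+h\qquad\text{for every interval }I .
\end{equation}
Define $\varphi=\mu(W)/(\nu h^n)$ on each dyadic cube $W$ of side $h$. Then $0\le\varphi\le2$ and $\int\varphi=1$, so $E=\{\varphi>0\}$ has measure at least $\frac12$. No constant below depends on $C_0$.

\emph{Step 1: a local estimate.} Let $D$ be a dyadic cube of side $w$, or the union of two such cubes sharing a facet. If $S\subset D$ and $|S|\ge|D|/4$, then
\begin{equation}\label{eq:remez}
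\sup_D\|\nabla u\|+w\Lip_D(\nabla u)\le C_1\big(\avg_S\|\nabla u\|+w^{n-1}\big)
\end{equation}
for a constant $C_1\ge1$, where $\avg_S$ is the mean over $S$. To see this, write $\nabla u$ as its Taylor polynomial $P$ of degree $n-2$ plus a remainder. The remainder has supremum at most $Cw^{n-1}$ and Lipschitz constant at most $Cw^{n-2}$ on $D$. We have $\|P\|\le2\avg_S\|P\|$ on at least half of $S$, so (P2) gives $\sup_D\|P\|\le C\avg_S\|P\|$. Equivalence of norms on polynomials of bounded degree gives $w\Lip_D(P)\le C\sup_D\|P\|$. This proves \eqref{eq:remez}.

Let $\Lambda$ be the Lipschitz constant of $\nabla u$ on the unit cube. Every point of $E$ is within $\sqrt n\,h$ of $X$. Taking $S=E$ and $w=1$ in \eqref{eq:remez} gives $\Lambda\le C_1(h+\sqrt n\,h\Lambda+1)$. If $C_0$ is large, then $h$ is small and $\Lambda\le4C_1$. Thus $\|\nabla u\|\le Ch$ on $E$, and $u$ oscillates by at most $Ch$ on each cube of side $h$ in $E$. With \eqref{eq:spread}, we obtain
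\begin{equation}\label{eq:spread2}
\int_{\{u\in I\}}\varphi\le\frac{|I|+Ch}{\nu}\qquad\text{for every interval }I .
\end{equation}

\emph{Step 2: the cost of a path.} Fix a dyadic $w\le1$ with $h\le w^n$, and set $\lambda=w^{n-1}$. A \emph{cell} is a dyadic cube of side $w$, and two cells are adjacent if they share a facet. Call a cell $W$ \emph{heavy} if $\avg_W\varphi\ge\frac12$, and \emph{flat} if $\sup_W\|\nabla u\|\le A\lambda$. A heavy cell has $|E\cap W|\ge|W|/4$. Since $h\le\lambda$, estimate \eqref{eq:remez} lets us fix $A=A(n)\ge2C_1$ so that every heavy cell is flat. Two further applications of \eqref{eq:remez} show that
\begin{itemize}
\item $\|\nabla u\|\le A'\lambda$ on every cell that is flat or adjacent to a flat cell, where $A'=C_1(A+1)$;
\item $\avg_W\|\nabla u\|\ge\lambda$ on every cell $W$ that is not flat.
\end{itemize}
Define
\[
b_w=\lambda^{-1}\|\nabla u\|\,\mathbf 1_{\{\|\nabla u\|\le A'\lambda\}},\qquad \beta(W)=\avg_Wb_w,\qquad F(W)=\avg_Wu .
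\]
Call an ordered pair of heavy cells $(W,W')$ \emph{good} if $|F(W)-F(W')|>w^n$. We claim that every path $\Pi$ of distinct, successively adjacent cells joining a good pair satisfies
\begin{equation}\label{eq:path}
\sum_{V\in\Pi}\beta(V)\ge\tfrac12 .
\end{equation}
If the path contains a cell that is not flat, the first such cell is adjacent to a flat one and has $\beta\ge1$. Otherwise, for consecutive cells $V,V'$, integration in the direction joining them gives
\[
|F(V)-F(V')|\le w^{1-n}\int_{V\cup V'}\|\nabla u\|=w^n\big(\beta(V)+\beta(V')\big).
\]
Summing along the path proves \eqref{eq:path}.

\emph{Step 3: counting good pairs.} Since $\varphi\le2$ and $\int\varphi=1$, at least $w^{-n}/4$ cells are heavy. On each of them, $u$ oscillates by at most $Cw^n$ and $\varphi$ has integral at least $w^n/2$. By \eqref{eq:spread2} and $h\le w^n$, a given heavy cell therefore fails to form a good pair with at most $C_2/\nu$ heavy cells.

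Let $m\ge1$ be the least power of two with $m^n\ge32C_2/\nu$. It does not depend on $w$, and $m\le C(1+\nu^{-1/n})$. Suppose that $mw\le1$, and group the cells into the $(mw)^{-n}$ dyadic blocks of side $mw$. By the Cauchy--Schwarz inequality, at least $w^{-n}m^n/16$ ordered pairs of heavy cells lie in a common block. At most $w^{-n}C_2/\nu\le w^{-n}m^n/32$ of these are not good. So at least $w^{-n}m^n/32$ are good.

Join each of these good pairs by the path that corrects the coordinates one at a time, in their natural order. If the $i$th leg of such a path contains a given cell, then $n-1$ of the $2n$ endpoint coordinates are determined. Hence each cell lies on at most $nm^{n+1}$ paths. Summing \eqref{eq:path} over the good pairs gives
\begin{equation}\label{eq:onescale}
\int_{[0,1]^n}b_w=w^n\sum_W\beta(W)\ge\frac1{64nm}.
\end{equation}

\emph{Step 4: summing over scales.} Inequality \eqref{eq:onescale} holds for $w=2^{-i}$ whenever $\log_2m\le i\le J/n$. Consecutive values of $\lambda$ differ by the factor $2^{n-1}\ge2$, so $\sum_wb_w\le2A'$ at every point. It follows that
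\[
J/n-\log_2m\le128nA'm .
\]
Thus $J\le C(1+\nu^{-1/n})$, which contradicts the definition of $J$ when $C_0$ is large.
\end{proof}

\begin{theorem}\label{thm:sard}
Let $n\ge1$ and $k\ge2$, and let the partial derivatives of order $k-1$ of $u:\Omega\to\R$ be $H$-Lipschitz. For $0<\eps\le\frac12$, every $\eps$-critical family in $\Omega$ has at most $CB_{n,k}(\eps)$ points, where $C=C(n,k,R,H)$. In particular, if $k=n$, then
\begin{equation}\label{eq:bates}
\big|u(\{x\in\Omega:\|\nabla u(x)\|\le\eps\})\big|\le\frac{C}{\log^n(1/\eps)} .
\end{equation}
\end{theorem}
\begin{proof}
Rescale $\Omega$ to the unit cube and divide $u$ by $\kappa=\max\{1,4R^2,(2R)^kH\}$. An $\eps$-critical family becomes an $(\eps/\sqrt\kappa)$-critical family, so we may work in the setting of the two lemmas. Let $V=\eps^2\#X>0$.

If $k<n$, Lemma~\ref{lem:local} with $s=1$ gives $V\le C$. If $k>n$, let $s$ be the smallest dyadic side with $s^{k-1}\ge\eps$. Summing Lemma~\ref{lem:local} over $s^{-n}$ cubes gives $V\le Cs^{k-n}\le C\eps^{(k-n)/(k-1)}$, as required.

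Let $k=n$. Starting from the unit cube $Q_0$, apply Lemma~\ref{lem:double} as long as its hypothesis on $\eps$ holds. This produces nested cubes $Q_i$ with densities $\nu_i\ge2^iV$ and associated integers $J_i$. By Lemma~\ref{lem:local}, all these densities are at most a constant $C_3$. The process therefore stops at some $j\le\log_2(C_3/V)$, and then $\eps>2^{-n(J_0+\dots+J_j)}$. Hence
\[
\frac1n\log_2\frac1\eps\le\sum_{i=0}^jJ_i\le(C_0+1)(j+1)+C_0V^{-1/n}\sum_{i\ge0}2^{-i/n}\le CV^{-1/n},
\]
where the last step uses $V\le C_3$. This gives $V\le C\log^{-n}(1/\eps)$. Finally, the set in \eqref{eq:bates} lies within $\eps^2$ of the values of a maximal $\eps$-critical family $X$, so its measure is at most $2\eps^2\#X$.
\end{proof}

\subsection{Upper complexity bounds}\label{sec:upper}

Let $\|u\|_k$ be the largest of the supremum norms of the partial derivatives of $u$ of order at most $k-1$ and the Lipschitz constants of those of order $k-1$.

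\begin{definition}[piecewise smoothness]
The objective is piecewise $k$-smooth with bound $H$ if finitely many hyperplanes $\{x_i=\mathrm{const}\}$ cut $\Omega$ into closed boxes, on each of which $\zeta$ agrees with a function $u:\Omega\to\R$ satisfying $\|u\|_k\le H$. We call these functions the pieces.
\end{definition}

If $\|f\|_k<\infty$ on $\Omega$ and $g$ is the SCAD, MCP, or LOG penalty, then $\zeta$ is piecewise $k$-smooth.

\begin{theorem}\label{thm:upper}
Assume \textup{(A1)--(A2)}, and let $(p^t)$ be a $K$-descent sequence. For $0<\eps\le\frac12$, let $N(\eps)=\#\{t\ge1:\res(p^t)>\eps\}$.
\begin{enumerate}
\item[(a)] We have $N(\eps)\le CB_{n,2}(\eps)$, where $C$ depends only on $n,K,R,\Delta,\sigma$.
\item[(b)] If $\zeta$ is piecewise $k$-smooth with bound $H$ and $k\ge2$, then $N(\eps)\le CB_{n,k}(\eps)$, where $C$ depends only on $n,k,K,R,\Delta,H$, and the number of boxes. If, in addition, every $p^t$ with $t\ge1$ has at most $s$ nonzero entries, where $1\le s\le n$, then $N(\eps)\le CB_{s,k}(\eps)$.
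\item[(c)] If the pieces are polynomials, then $N(\eps)\le C/\eps$, where $C$ depends only on $n,K,R,\Delta$, the degree, and the number of boxes.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (b). For $j\ge0$, put $\eps_j=2^{j+1}\eps$ and $\theta_j=\eps_j/(2K)$, and let
\[
\mathcal T_j=\{t\ge1:\theta_j<\delta_t\le2\theta_j\}.
\]
By \eqref{eq:descent}, every index counted by $N(\eps)$ lies in some $\mathcal T_j$. The sets with $\eps_j>\frac12$ contain at most $16K^2\Delta$ indices in total, because $\sum_t\delta_t^2\le\Delta$.

Fix $j$ with $\eps_j\le\frac12$. Let $\ell=\lceil4K+4K^2\rceil$, and retain every $\ell$th element of $\mathcal T_j$, beginning with the first. Any retained index $t$ has $\res(p^t)\le\eps_j$. For retained indices $t<t'$,
\[
\zeta(p^t)-\zeta(p^{t'})\ge\Phi_t-\Phi_{t'}-4K\theta_j^2\ge(\ell-4K)\theta_j^2\ge\eps_j^2 .
\]
The relatively open faces of the boxes, of all dimensions, partition $\Omega$. On such a face, $\zeta$ agrees with a piece $u$. By \eqref{eq:subgrad}, the tangential component of every subgradient at a point of the face equals the tangential gradient of $u$. The retained points in a face of dimension $n'\ge1$ therefore form an $\eps_j$-critical family for the restriction of $u$ to an $n'$-dimensional cube. By Theorem~\ref{thm:sard}, there are at most $CB_{n',k}(\eps_j)\le CB_{n,k}(\eps_j)$ of them. A vertex accounts for at most one retained index.

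Thus $\#\mathcal T_j\le CB_{n,k}(\eps_j)$. Since $\sum_{j:\eps_j\le1/2}B_{n,k}(\eps_j)\le CB_{n,k}(\eps)$, the first bound in (b) follows. For the second, add the hyperplanes $\{x_i=0\}$ to the grid. Only faces of dimension at most $s$ then contain iterates.

For (c), apply (P1) on each face in place of Theorem~\ref{thm:sard}. The retained values lie in $C$ intervals of length $C\eps_j$, so $\#\mathcal T_j\le C/\eps_j$.

For (a), we use the Moreau envelope
\[
u(x)=\min_y\ \zeta(y)+\sigma\|y-x\|^2 .
\]
The minimized function is $\sigma$-strongly convex. Its minimizer $\pi(x)$ is $2$-Lipschitz in $x$, and $\nabla u(x)=2\sigma(x-\pi(x))$ is $6\sigma$-Lipschitz. By \eqref{eq:subgrad},
\[
\zeta(y)+\sigma\|y-x\|^2\ge\zeta(x)-\res(x)\|y-x\|+\frac\sigma2\|y-x\|^2 .
\]
Together with $u\le\zeta$, this gives $0\le\zeta(x)-u(x)\le\res(x)^2/(2\sigma)$ and $\|\nabla u(x)\|\le4\res(x)$. Hence the last two conditions in \eqref{eq:descent} hold for $u$ in place of $\zeta$, with a larger constant depending on $K$ and $\sigma$. The proof of (b) used only those conditions, $p^t\in\Omega$, $\sum_t\delta_t^2\le\Delta$, and Theorem~\ref{thm:sard}. It therefore applies to $u$ with one box and $k=2$.
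\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} counts all iterates with a large residual, so it also bounds the first time the residual is small. The best residual among the first $t$ iterates is $O(1/(\sqrt t\log t))$ in the plane. It is $O(t^{-(k-1)/(k+n-2)})$ for piecewise $k$-smooth objectives with $k>n$. If the pieces are infinitely differentiable, then $\sum_t\res(p^t)^q<\infty$ for every $q>1$, with no KL assumption.
\end{remark}

\subsection{Lower complexity bounds}\label{sec:lower}

The hard objective has a long, narrow valley whose floor descends with slope of order $\eps$. Smoothness requires that nearby parts of the valley have nearly equal heights. As in Whitney's example \citep{Whitney}, we arrange this by inserting gaps into a space-filling curve, here the Peano curve.

\begin{lemma}\label{lem:curve}
Let $n\ge1$ and $k\ge2$. For every sufficiently large integer $S$, there is a nearest-neighbor path $w_0,\dots,w_m$ in $\mathbb Z^n\cap[0,S]^n$ such that
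\begin{equation}\label{eq:chord}
|i-i'|\le5\|w_i-w_{i'}\|^k\qquad\text{for all }i,i',
\end{equation}
and, with $c_1=c_1(n,k)>0$,
\begin{equation}\label{eq:length}
m\ge c_1\begin{cases}S^k,&k<n,\\ (S/\log S)^n,&k=n,\\ S^n,&k>n.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
We construct paths with $m_j$ edges, each joining the lowest corner of a box to the opposite corner. Begin with a single point, so $m_0=0$. At step $j$, let $\mathbf e$ be the next coordinate vector in cyclic order, and let $b_j=\lceil(m_j+1)^{1/k}\rceil$. Place three copies of the current box in a row along $\mathbf e$, with gaps of width $b_j$. In the middle box, reflect the path in all the other coordinates. Two straight bridges of length $b_j$ in the direction $\mathbf e$ now join the three paths. The result connects the lowest corner of the enlarged box to the opposite one, and
\[
m_{j+1}=3m_j+2b_j\le5b_j^k .
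\]

We check \eqref{eq:chord} by induction. If the subpath between two vertices contains an entire bridge, their distance is at least $b_j$, and the last display suffices. Otherwise, the subpath lies inside a bridge, where \eqref{eq:chord} is clear, or it consists of a subpath of one copy together with $\beta\ge0$ bridge edges. Let $a$ be the displacement along the part in the copy. If $\beta>0$, that part begins at the start of the copy or finishes at its end, so $\langle a,\mathbf e\rangle\ge0$. Since $k\ge2$,
\[
5\|a+\beta\mathbf e\|^k\ge5\|a\|^k+5\beta^k\ge5\|a\|^k+\beta,
\]
and the induction hypothesis gives \eqref{eq:chord}.

Finally, $3(m_j+1)\le m_{j+1}+1\le3(m_j+1)+2\sqrt{m_j+1}$. Hence $3^j\le m_j+1\le C3^j$ and $b_j\le C3^{j/k}$. After $n\ell$ steps, the path has at least $3^{n\ell}-1$ edges, and each side of its box is at most
\[
C\sum_{i=1}^{\ell}3^{\ell-i}3^{ni/k}\le C\begin{cases}3^{n\ell/k},&k<n,\\ \ell\,3^\ell,&k=n,\\ 3^\ell,&k>n.\end{cases}
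\]
Choosing the largest $\ell$ for which the right side is at most $S$ proves \eqref{eq:length}.
\end{proof}

We also use Whitney's extension theorem in the following form \citep[Chapter~VI, Theorem~4]{Stein}. Let $u_0$ be smooth near a closed set $T$, and let $P_y$ be its Taylor polynomial of degree $k-1$ at $y$. Suppose that
\begin{equation}\label{eq:whitney}
|\partial^\alpha u_0(x)|\le H,\qquad|\partial^\alpha(u_0-P_y)(x)|\le H\|x-y\|^{k-|\alpha|}
\end{equation}
for all $x,y\in T$ and $|\alpha|\le k-1$. Then $u_0|_T$ extends to a function on $\R^n$ with $\|\cdot\|_k$-norm at most $C(n,k)H$.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $k\ge2$, and $K\ge1$. Let $\psi:\R^n\to\R$ be convex, coercive, and zero on a cube with nonempty interior. For every sufficiently small $c>0$, there is $c'>0$ with the following property. For every sufficiently small $\eps>0$, there are a function $u:\R^n\to\R$ with $\|u\|_k\le1$ and a point $x^0$ in that cube such that every $K$-descent sequence for $\zeta=\psi+cu$ starting at $x^0$ satisfies
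\[
\res(p^t)>\eps\qquad\text{for all }t\le c'B_{n,k}(\eps).
\]
\end{theorem}
\begin{proof}
After a translation, $\psi$ vanishes on $[-2s_0,2s_0]^n$ for some $0<s_0\le1$. Let $r>0$ be small, to be chosen at the end, and take the path of Lemma~\ref{lem:curve} with $S=\lfloor s_0/r\rfloor$. Constants $C$ depend only on $n,k,K$.

\emph{Step 1: the valley.} By \eqref{eq:chord}, the path is self-avoiding. Parametrize it by $[0,m]$, and round each corner in one fixed way within distance $\frac1{10}$ of its vertex. We obtain a smooth regular embedded curve $\gamma$. Up to rigid motions it has only two local shapes, and points whose parameters differ by at least $1$ are at least $\frac14$ apart.

Consequently, there is $a\in(0,\frac1{20})$, independent of the path, such that every $y$ within distance $4a$ of $\gamma([1,m-1])$ has a unique nearest point $\gamma(\tau(y))$ on the curve. Put $D(y)=\|y-\gamma(\tau(y))\|$. On this neighborhood, $\tau$ and $D^2$ are smooth, and their derivatives of each positive order are bounded independently of the path. Moreover, for a constant $C_\tau=C_\tau(n)$,
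\[
C_\tau^{-1}\le\|\nabla\tau\|\le C_\tau,\qquad\|\nabla(D^2)\|=2D,\qquad\langle\nabla\tau,\nabla(D^2)\rangle=0 .
\]
Define
\[
U=-\tau+AD^2,\qquad A=C_\tau K^2/a,
\]
and let $T$ be the closed $2a$-neighborhood of $\gamma([1,m-1])$. On $T$,
\begin{equation}\label{eq:gradU}
\max\{C_\tau^{-1},\,2AD\}\le\|\nabla U\|\le C .
\end{equation}

\emph{Step 2: extension.} The function $U$ satisfies the second inequality in \eqref{eq:whitney} on $T$ with a constant $C$. For $\|y-y'\|\le a$, this is Taylor's theorem. For $\|y-y'\|>a$, it follows from the derivative bounds and from
\[
|\tau(y)-\tau(y')|\le5(\|y-y'\|+C)^k+C\le C\|y-y'\|^k,
\]
which is a consequence of \eqref{eq:chord}. The same inequality holds for $u_0(x)=r^kU(x/r)$ on $rT$, by scaling. The first inequality in \eqref{eq:whitney} also holds for $u_0$, because $r\le1$ and $r^km\le5(\sqrt n\,rS)^k\le C$.

Thus $u_0$ has an extension of norm at most $C_*=C_*(n,k,K)\ge1$. Let $u$ be this extension divided by $C_*$, and put
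\[
\lambda=cr^{k-1}/C_*,\qquad\eta=\lambda/r\le c .
\]
For small $r$, the function $\psi$ vanishes on $rT$. For $y$ in the interior of $T$, we then have
\[
\zeta(ry)=\lambda rU(y),\qquad\res(ry)=\lambda\|\nabla U(y)\| .
\]
Since $\nabla u$ is $n$-Lipschitz, $\zeta$ is $nc$-weakly convex. We require $nc\le1/(2K^2)$ and take $x^0=r\gamma(3)$.

\emph{Step 3: the steps are short.} Let $(p^t)$ be a $K$-descent sequence from $x^0$. Write $y^t=p^t/r$ and $E_t=\Phi_t-\zeta(p^t)$. Let $t_*$ be the first index for which $y^t$ is outside
\[
T'=\{y\in T:\ D(y)\le a,\ 2\le\tau(y)\le m-2\},
\]
with $t_*=\infty$ if there is none. For $1\le t\le t_*$, \eqref{eq:gradU} gives $\res(p^{t-1})\le G$, where $G=C\lambda$. By \eqref{eq:subgrad} with modulus $nc$ and by \eqref{eq:descent},
\[
\delta_t^2+E_t-E_{t-1}=\zeta(p^{t-1})-\zeta(p^t)\le KG\delta_t+\tfrac14\delta_t^2\le K^2G^2+\tfrac12\delta_t^2 .
\]
Since $E_t\le K\delta_t^2$, we get $(1+\frac1{2K})E_t\le E_{t-1}+K^2G^2$. Starting from $E_0=0$, induction gives $E_t\le2K^3G^2$, and then $\delta_t^2\le6K^3G^2$. Therefore
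\begin{equation}\label{eq:short}
E_t\le C\lambda^2,\qquad\|y^t-y^{t-1}\|\le C\eta\qquad(1\le t\le t_*).
\end{equation}
For small $c$, these steps are shorter than $a/4$. The iterates up to time $t_*$, and the segments between them, thus lie in the interior of $T$.

\emph{Step 4: the sequence follows the valley.} Suppose that $t_*<\infty$. We cannot have $\tau(y^{t_*})<2$, since then $U(y^{t_*})>-2>U(y^0)$, whereas $\zeta(p^{t_*})\le\zeta(p^0)$.

Suppose next that $D(y^{t_*})>a$. Let $t_0<t_*$ be the last index with $D(y^{t_0})\le a/2$, and let $\ell=\sum_{t_0<t\le t_*}\|y^t-y^{t-1}\|$. For $t_0<t\le t_*$, \eqref{eq:gradU} gives $\res(p^t)\ge\lambda Aa$. By \eqref{eq:descent},
\[
\Phi_{t_0}-\Phi_{t_*}=\sum_{t_0<t\le t_*}\delta_t^2\ge K^{-2}\sum_{t_0<t\le t_*}\|p^t-p^{t-1}\|\res(p^t)\ge\lambda rC_\tau\ell .
\]
On the other hand, \eqref{eq:short} and $E_{t_*}\ge0$ give
\[
\Phi_{t_0}-\Phi_{t_*}\le E_{t_0}+\lambda r\big(U(y^{t_0})-U(y^{t_*})\big)\le\lambda r\big(C\eta+C_\tau\ell-\tfrac34Aa^2\big).
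\]
These inequalities are incompatible when $c$ is small. Hence $\tau(y^{t_*})>m-2$. By \eqref{eq:short}, $\tau$ changes by at most $C\eta$ in each step, so
\[
t_*\ge\frac{m-5}{C\eta}=\frac{(m-5)r}{C\lambda}.
\]
This bound also holds when $t_*=\infty$.

Finally, choose $r$ so that $\lambda=2C_\tau\eps$. Then $r$ is a fixed multiple of $\eps^{1/(k-1)}$, and \eqref{eq:gradU} gives $\res(p^t)\ge2\eps$ for $t<t_*$. Substituting \eqref{eq:length} with $S=\lfloor s_0/r\rfloor$ shows that $t_*>c'B_{n,k}(\eps)$ for all small $\eps$.
\end{proof}

Theorem~\ref{thm:lower} does not depend on how the objective is split. We can therefore prescribe the regularizer and place the valley in the convex loss.

\begin{corollary}\label{cor:lower}
Let $g(x)=\sum_iP(x_i)$, where $P$ is $\sigma$-weakly convex, consists of finitely many infinitely differentiable pieces, and has $P''<0$ on some interval. Fix $n\ge1$, $k\ge2$, $L\ge3\sigma$, and a penalty $\rho$ as in Lemma~\ref{lem:admm}. For every sufficiently small $\eps$, there are a convex $f$ with $L$-Lipschitz gradient and a starting point from which ADMM, respectively LADMM, needs at least $c'B_{n,k}(\eps)$ iterations to produce an $\eps$-stationary $x^t$. The objective is coercive and piecewise $k$-smooth, and $c'>0$, $R$, $\Delta$, $H$, and the grid do not depend on $\eps$. The same conclusion holds for the sequence $(z^t)$ of $g$-LADMM with $g=-\frac\sigma2\|\cdot\|^2$ and $\rho\ge9\sigma$.
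\end{corollary}
\begin{proof}
Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ on a nondegenerate interval $I$ and has compact support in an open interval where $P$ is smooth and $P''<0$. Define $\phi$ by
\[
\phi''=-\chi P''+2\sigma(1-\chi),\qquad\phi=-P\ \text{ on }I .
\]
Then $\phi$ is smooth and $0<\inf\phi''\le\sup\phi''\le2\sigma$. In the sense of distributions, $(\phi+P)''\ge\sigma(1-\chi)$. So $\psi(x)=\sum_i(\phi+P)(x_i)$ is convex, coercive, and zero on $I^n$.

Apply Theorem~\ref{thm:lower} with the constant $K$ of Lemma~\ref{lem:admm}, and put $f(x)=\sum_i\phi(x_i)+cu(x)$. For small $c$, the function $f$ is convex and its gradient is $3\sigma$-Lipschitz. Since $f+g=\psi+cu$, Lemma~\ref{lem:admm} and Theorem~\ref{thm:lower} give the iteration bound. The initial sublevel set lies in $\{\psi\le2c\}$, the initial gap is at most $2c$, and $\|u\|_k\le1$. These facts give the uniformity in $\eps$. For $g$-LADMM, use Theorem~\ref{thm:third} with $M=\sigma$, whose hypotheses hold when $c$ is small.
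\end{proof}

SCAD, MCP, and LOG satisfy the hypotheses on $P$. For arbitrary $\sigma,L>0$, the corollary applies with $P(s)=-\frac12\min\{\sigma,L/3\}s^2$. Hence the bounds $B_{n,2}$ and $B_{n,k}$ of Theorem~\ref{thm:upper} are attained by ADMM and LADMM for every triple $(\sigma,L,\rho)$ allowed in Lemma~\ref{lem:admm}.

\begin{remark}\label{rem:sharp}
The construction also shows that \eqref{eq:bates} is sharp. For $k=n$, the function $u$ has gradient $O(r^{n-1})$ along $r\gamma([1,m-1])$. Its values there fill an interval of length $r^n(m-2)/C_*$, which is at least a constant multiple of $\log^{-n}(1/r)$.
\end{remark}

\begin{remark}
The constants in our bounds depend on the dimension and may grow at least exponentially with it. As is usual for worst-case bounds, the hard instance depends on $\eps$. The sparse bound in Theorem~\ref{thm:upper}(b) and the polynomial bound in Theorem~\ref{thm:upper}(c) are stated as upper bounds only.
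\end{remark}

\section{Case studies}\label{sec:cases}

We apply the results to the three test problems of \citep{MKLA}.

\subsection{Three-Hump and Six-Hump Camel functions}

The splittings used in \citep{MKLA} are
\begin{align*}
f&=2x_1^2+x_2^2, & g&=\tfrac16x_1^6-1.05x_1^4+x_1x_2 &&\text{(Three-Hump)},\\
f&=4x_1^2+4x_2^4, & g&=\tfrac13x_1^6-2.1x_1^4+x_1x_2-4x_2^2 &&\text{(Six-Hump)}.
\end{align*}
Both objectives are coercive and satisfy (A1). Neither $\nabla g$ is globally Lipschitz, and in the second problem $\nabla f$ is not globally Lipschitz either. Theorem~\ref{thm:third} nevertheless applies. For every starting point and every sufficiently large $\rho$, Proposition~\ref{prop:basic} shows that the whole $g$-LADMM sequence converges to a stationary point. Theorem~\ref{thm:upper}(c) gives $N(\eps)=O(1/\eps)$. The threshold in Theorem~\ref{thm:third} is conservative, and we do not claim that it covers the value $\rho=100$ used in those experiments.

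\subsection{Logistic regression with LOG regularization}

For data with $\|a_i\|\le1$ and $b_i\in\{-1,1\}$, and parameters $\lambda_0,\epsilon_0>0$, consider
\[
f(x)=\frac1m\sum_{i=1}^m\log\big(1+\exp(-b_ia_i^\top x)\big),\qquad
g(x)=\lambda_0\sum_{j=1}^n\log\Big(\sqrt{x_j^2+\epsilon_0}+|x_j|\Big).
\]
We may take $L=\frac14$ and $\sigma=2\lambda_0/(3\sqrt3\,\epsilon_0)$ \citep[Appendix~C]{MKLA}. Start at the origin. Since $f\ge0$, $f(0)=\log2$, and $g(x)-g(0)=\lambda_0\sum_j\operatorname{arsinh}(|x_j|/\sqrt{\epsilon_0})$, assumption (A2) holds with
\[
\Delta=\log2,\qquad R=\sqrt{\epsilon_0}\,\sinh\big((\log2)/\lambda_0\big).
\]
For every $k$, the objective is piecewise $k$-smooth on the orthants, with a bound independent of the data. Let $\rho$ be as in Lemma~\ref{lem:admm}. For every $\beta>0$, Theorem~\ref{thm:upper}(b) shows that ADMM and LADMM satisfy
\[
N(\eps)\le C\eps^{-1-\beta},\qquad C=C(\beta,n,\lambda_0,\epsilon_0,\rho).
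\]
The same constant serves all such data sets and all sample sizes.

\section{Conclusion}\label{sec:conclusion}

In fixed dimension, with the initial sublevel set in a fixed cube and a penalty as in Lemma~\ref{lem:admm}, the worst-case iteration complexity of ADMM and LADMM has order $B_{n,2}(\eps)$ for weakly convex objectives and $B_{n,k}(\eps)$ for piecewise $k$-smooth ones. The same orders hold for every method that produces descent sequences with a fixed constant. This includes the scheme that linearizes the weakly convex term, under the local conditions of Theorem~\ref{thm:third}. The count is governed by the size of the set of nearly critical values, and the order changes at $k=n$, the smoothness threshold of the Morse--Sard theorem. The sharp dependence of the constants on the dimension remains open.

\end{document}
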